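\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{assumption}{(H)}

\begin{document}

\begin{center}
{\Large\textbf{\textsf{A short proof of the rates of consistency\\[2pt]
of kernel random forests}}}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Kernels based on random forests (KeRF) weight each observation by the
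probability that it shares a cell with the query point. Scornet bounded the
pointwise quadratic risk of two such estimates, the centred and the uniform
KeRF. We prove both of his theorems by one argument of about a page. It consists
of a linear identity for the error of a ratio and two moments of a random box,
and it requires neither a formula for the kernels nor a tail inequality. The
noise only needs a bounded conditional variance. The same argument gives the
better exponents of Iakovidis and Arcozzi without logarithmic factor, and one
more line improves the exponent for uniform KeRF.

\medskip
\noindent\emph{Index Terms} --- Random forests, KeRF, kernel regression,
rate of consistency.

\medskip
\noindent\emph{2020 Mathematics Subject Classification}: 62G08, 62G20.
\end{abstract}

\section{Introduction}

A random forest \citep{Br01} predicts at a point $\x$ by averaging the responses
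in the cell of $\x$, tree by tree, and then averaging over the trees. If the
responses from all these cells are pooled before averaging, the result is a
kernel estimate. \citet{Sc16} called it KeRF and studied it for two forests
grown independently of the data. For $n$ observations, a Lipschitz regression
function on $[0,1]^d$, a uniform design and Gaussian noise, his main results
(Theorems 4.1 and 4.2 of the arXiv version) bound the pointwise quadratic risk
of centred and uniform KeRF by constant multiples of
\begin{align}
n^{-1/(3+d\log 2)}(\log n)^2
\qquad\text{and}\qquad
n^{-2/(6+3d\log 2)}(\log n)^2, \label{eq:scornet}
\end{align}
respectively.

The original proof has two parts, each carried out once per forest. The bias is
computed from an explicit multinomial formula for the kernel, which in the
uniform case leads to series of incomplete gamma integrals. The random error is
split according to whether the numerator and denominator of the estimate lie
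within a threshold of their means. The bad event is handled by Chebyshev's
inequality, the Cauchy--Schwarz inequality and the fourth moment of a Gaussian
maximum, and the threshold is then optimized. \citet{IaAr24a} kept this scheme
and added exponential tail bounds. They reached the rate
$n^{-1/(1+d\log 2)}\log n$ for centred KeRF, with an analogous gain for uniform
KeRF. Centred KeRF with about one observation per cell is studied by
\citet{ArBoSc23} and, again through exponential tail bounds, by \citet{IaAr24b}.

The aim of this note is to show that all of these computations can be avoided.
For the random error, we write an exact identity in which nothing is divided by
a random quantity, so that there is no bad event to control. For the bias, we
view both kernels as the probability that a random box covers a point. Each cut
multiplies one side of the box by an independent factor, and the two integrals
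we need become expectations of products of independent variables.

Both ideas have precedents. Moment bounds for ratios in kernel regression go
back to \citet{Co77}; see also \citet{DoLa09}. For bounded responses,
Lemma~\ref{lem:ratio} below is the standard bound for self-normalized importance
sampling \citep[see][]{AgPaSaSt17}, and we only add a conditioning step to allow
unbounded noise. Controlling the bias of an ordinary forest by moments of the
sides of its cells is the method of \citet{Bi12}, \citet{ArGe14} and
\citet{Kl21}. In the centred case, our bias computation is essentially
Klusowski's. Our contribution is to combine these tools into a single proof for
both KeRF estimates. No result from these papers is used in it.

Section~2 defines the estimates, Section~3 states the results, and Section~4
contains the proofs.

\section{Notations and first definitions}

\subsection{Notations}

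Let $(\X_1,Y_1),\dots,(\X_n,Y_n)$ be independent copies of a pair $(\X,Y)$ with
values in $[0,1]^d\times\mathbb{R}$ and $\E[Y^2]<\infty$. The function to be
estimated is $m(\x)=\E[Y\,|\,\X=\x]$. We write $\|Z\|_2=(\E[Z^2])^{1/2}$ for a
random variable $Z$, $\vol$ for the Lebesgue measure, and $|\z-\x|$ for the
vector with coordinates $|z_j-x_j|$.

\subsection{Centred and uniform KeRF}

A tree of level $k$ is obtained from $[0,1]^d$ in $k$ rounds. In each round,
every current cell is cut in two along a coordinate drawn uniformly from
$\{1,\dots,d\}$. A \emph{centred} tree cuts the chosen side at its midpoint, and
a \emph{uniform} tree cuts it at a uniformly distributed point. Points on a cut
go to the lower cell. All draws are independent of one another and of the data.
They are collected in a variable $\Theta$, and $A(\x,\Theta)$ denotes the final
cell containing $\x$. The connection function of the forest is
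\begin{align*}
K_k(\x,\z)=\P\big[\z\in A(\x,\Theta)\big].
\end{align*}
It is written $K_k^{cc}$ for centred trees and $K_k^{uf}$ for uniform trees. The
estimates in Scornet's two theorems are
\begin{align*}
\widetilde m^{cc}_{\infty,n}(\x)
=\frac{\sum_{i=1}^n Y_iK_k^{cc}(\x,\X_i)}{\sum_{i=1}^n K_k^{cc}(\x,\X_i)},
\qquad
\widetilde m^{uf}_{\infty,n}(\x)
=\frac{\sum_{i=1}^n Y_iK_k^{uf}(\0,|\X_i-\x|)}
      {\sum_{i=1}^n K_k^{uf}(\0,|\X_i-\x|)},
\end{align*}
with $0/0=0$. As in his paper, the second one uses the translation-invariant
version of the uniform kernel.

\section{Rates of consistency of the two KeRF estimates}

We work under the following assumption.

\begin{assumption}
The variable $\X$ is uniform on $[0,1]^d$, and there are constants $\sigma$ and
$L$ such that $\operatorname{Var}(Y\,|\,\X)\le\sigma^2$ almost surely and
\begin{align*}
|m(\z)-m(\x)|\le L\sum_{j=1}^d|z_j-x_j|
\qquad\text{for all }\x,\z\in[0,1]^d.
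\end{align*}
\end{assumption}

This is weaker than assumption (H2) of \citet{Sc16}, where the noise is also
Gaussian and independent of $\X$. We set $\tau^2=\sigma^2+4\|m\|_\infty^2$. From
now on, $\widetilde m_{\infty,n}$ stands for either estimate, and
\begin{align*}
(\kappa,\gamma)=\Big(1,\frac1{2d}\Big)\ \text{ for centred KeRF},
\qquad
(\kappa,\gamma)=\Big(2^d,\frac1{3d}\Big)\ \text{ for uniform KeRF}.
\end{align*}

\begin{theorem}\label{th:main}
Under {\bf (H)}, for all $n\ge1$, $k\ge0$ and $\x\in[0,1]^d$,
\begin{align}
\big\|\widetilde m_{\infty,n}(\x)-m(\x)\big\|_2
\le \kappa Ld\,(1-\gamma)^k+2\tau\sqrt{\frac{2^k}{n}}. \label{eq:main}
\end{align}
\end{theorem}

Rates follow by substituting a value of $k$. Let
$\mathcal R_n=\sup_{\x}\E[(\widetilde m_{\infty,n}(\x)-m(\x))^2]$, and let $C$
denote constants that do not depend on $n$.

\begin{corollary}\label{cor:rates}
Under {\bf (H)}, the following statements hold for both estimates.
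\begin{itemize}
\item[$(i)$] If $k\to\infty$ and $n/2^k\to\infty$, then $\mathcal R_n\to0$.
\item[$(ii)$] If $k=\dfrac{\log(n/(\log n)^2)}{6\gamma+\log2}+O(1)$, then
$\mathcal R_n\le Cn^{-2\gamma/(6\gamma+\log2)}(\log n)^2$ for all $n>1$.
\item[$(iii)$] If $k=\dfrac{\log n}{2\gamma+\log2}+O(1)$, then
$\mathcal R_n\le Cn^{-2\gamma/(2\gamma+\log2)}$ for all $n\ge1$.
\end{itemize}
\end{corollary}

Statements $(i)$ and $(ii)$ are Scornet's two theorems: the levels in $(ii)$ are
those chosen in his proofs, and the rates are exactly (\ref{eq:scornet}).
Statement $(iii)$ gives the faster rates
\begin{align*}
n^{-1/(1+d\log2)}\ \text{ (centred)}
\qquad\text{and}\qquad
n^{-2/(2+3d\log2)}\ \text{ (uniform)},
\end{align*}
whose exponents are those of \citet{IaAr24a}.

\paragraph{The choice of the level.}
The statements in \citet{Sc16} mention only the conditions $k\to\infty$ and
$n/2^k\to\infty$, and the level is tuned at the end of each proof. The rates
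have to be understood with such a tuning, because these two conditions alone
give no polynomial rate.

\begin{proposition}\label{prop:slow}
Suppose that {\bf (H)} holds with $m(\z)=z_1$, and let
$k=\lceil\log\log n\rceil$. Then, for both estimates,
$n^a\mathcal R_n\to\infty$ for every $a>0$.
\end{proposition}

\paragraph{A further gain for uniform KeRF.}
Cells of uniform trees have very unequal volumes, which makes the square of the
kernel much smaller on average than the kernel itself. This yields a refinement
that is new to our knowledge. It is not needed for the results above.

\begin{proposition}\label{prop:uniform}
Under {\bf (H)}, for uniform KeRF, the last term of (\ref{eq:main}) may be
replaced by $2^{1+d/2}\tau\,(4/3)^k/\sqrt n$. In particular, if
$k=\log n/(2\gamma+2\log(4/3))+O(1)$, then
\begin{align*}
\mathcal R_n\le Cn^{-1/(1+3d\log(4/3))}.
\end{align*}
\end{proposition}

The coefficient of $d$ thus drops from $\frac32\log2\approx1.04$ to
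$3\log\frac43\approx0.86$. Since $4/3<\sqrt2$, the proposition also shows that
uniform KeRF converges at a polynomial rate when $k=\lfloor\log_2n\rfloor$, the
level used in the experiments of \citet{Sc16}.

\section{Proofs}

The random error is controlled by the following lemma, which does not involve
trees.

\begin{lemma}\label{lem:ratio}
Suppose that {\bf (H)} holds. Let $w:[0,1]^d\to[0,1]$ be measurable, with
$p=\E[w(\X)]>0$, and set
\begin{align*}
\widehat m=\frac{\sum_{i=1}^nY_i\,w(\X_i)}{\sum_{i=1}^nw(\X_i)}
\quad(\text{with }0/0=0),
\qquad
\overline m=\frac{\E[m(\X)w(\X)]}{p}.
\end{align*}
Then
\begin{align*}
\|\widehat m-\overline m\|_2
\le\frac{2\tau\|w(\X)\|_2}{p\sqrt n}\le\frac{2\tau}{\sqrt{np}}.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:ratio}]
Since $|\overline m|\le\|m\|_\infty$, we have
$\E[(Y-\overline m)^2\,|\,\X]\le\tau^2$. Let
\begin{align*}
\Delta=\widehat m-\overline m,\qquad
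S=\frac1n\sum_{i=1}^nw(\X_i),\qquad
T=\frac1n\sum_{i=1}^nw(\X_i)(Y_i-\overline m).
\end{align*}
Then $S\Delta=T$, even when $S=0$, and therefore
\begin{align}
p\,\Delta=T+(p-S)\Delta. \label{eq:identity}
\end{align}
Given $\X_1,\dots,\X_n$, the variable $\Delta$ is a convex combination of the
$Y_i-\overline m$ with fixed coefficients, or equals $-\overline m$ if $S=0$. By
convexity of the square, $\E[\Delta^2\,|\,\X_1,\dots,\X_n]\le\tau^2$. As $S$
depends only on the $\X_i$, identity (\ref{eq:identity}) gives
\begin{align*}
p\,\|\Delta\|_2\le\|T\|_2+\tau\|S-p\|_2.
\end{align*}
Now $T$ and $S-p$ are averages of $n$ independent centred variables, with
variances at most $\tau^2\|w(\X)\|_2^2$ and $\|w(\X)\|_2^2$ respectively. Each
term on the right is thus at most $\tau\|w(\X)\|_2/\sqrt n$. This proves the
first inequality, and the second follows from $w^2\le w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
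Fix $\x$. The estimate $\widetilde m_{\infty,n}(\x)$ is the ratio $\widehat m$
of Lemma~\ref{lem:ratio} with $w(\z)=\P[\z\in B]$, where $B$ is the following
random box.
\begin{itemize}
\item \emph{Centred KeRF.} Take $B=A(\x,\Theta)$, and call its side lengths
$\ell_1,\dots,\ell_d$.
\item \emph{Uniform KeRF.} Write $A(\0,\Theta)=\prod_j[0,\ell_j]$ and take
$B=[0,1]^d\cap\prod_j[x_j-\ell_j,x_j+\ell_j]$. This is the set of
$\z\in[0,1]^d$ such that $|\z-\x|\in A(\0,\Theta)$. Its $j$-th side has length
$\min(\ell_j,x_j)+\min(\ell_j,1-x_j)$, which lies between $\ell_j$ and
$2\ell_j$.
\end{itemize}
In both cases, with $V=\ell_1\cdots\ell_d$,
\begin{align}
V\le\vol(B)\le\kappa V,
\qquad\text{and}\qquad
|z_j-x_j|\le\ell_j\ \text{ for all }\z\in B. \label{eq:box}
\end{align}

The lengths $\ell_j$ start at $1$, and round $t$ multiplies one of them, chosen
uniformly, by a factor $U_t$. This factor is $1/2$ in the centred case and is
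uniform on $[0,1]$ in the uniform case. All choices and factors are independent.
Round $t$ therefore multiplies $V$ by $U_t$. It multiplies $V\ell_j$ by $U_t^2$
with probability $1/d$, and by $U_t$ otherwise. Since $\E[U_t]=1/2$, while
$\E[U_t^2]$ is $1/4$ (centred) or $1/3$ (uniform),
\begin{align}
\E[V]=2^{-k},\qquad
\E[V\ell_j]=\Big(\frac{\E[U_1^2]}{d}+\frac{d-1}{2d}\Big)^k
=2^{-k}(1-\gamma)^k. \label{eq:moments}
\end{align}

By Fubini's theorem, (\ref{eq:box}) and (\ref{eq:moments}), we get
$p=\E[\vol(B)]\ge2^{-k}$ and
\begin{align*}
|\overline m-m(\x)|
=\frac1p\,\bigg|\E\int_B\big(m(\z)-m(\x)\big)\,\mathrm d\z\bigg|
\le2^k\kappa L\sum_{j=1}^d\E[V\ell_j]
=\kappa Ld\,(1-\gamma)^k.
\end{align*}
Lemma~\ref{lem:ratio} gives
$\|\widehat m-\overline m\|_2\le2\tau\sqrt{2^k/n}$. Adding the two bounds yields
(\ref{eq:main}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
By Theorem~\ref{th:main}, $\mathcal R_n\le C(e^{-2\gamma k}+2^k/n)$, which
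proves $(i)$. For $(ii)$, put $a=2\gamma/(6\gamma+\log2)$ and $N=n/(\log n)^2$.
The two terms are of order $N^{-a}$ and $N^{-3a}(\log n)^{-2}$, and both are
$O(n^{-a}(\log n)^2)$. For $(iii)$, both terms are of order
$n^{-2\gamma/(2\gamma+\log2)}$.
\end{proof}

The proof of Scornet's theorems is now complete. For the two propositions, we
keep the notation of the proof of Theorem~\ref{th:main}.

\begin{proof}[Proof of Proposition \ref{prop:slow}]
At $\x=\0$, we have $B=\prod_j[0,\ell_j]$ for both estimates. Hence
$\overline m=\E[V\ell_1/2]/\E[V]=(1-\gamma)^k/2$, whereas $m(\0)=0$. By
Lemma~\ref{lem:ratio},
\begin{align*}
\mathcal R_n^{1/2}\ge\tfrac12(1-\gamma)^k-2\tau\sqrt{2^k/n}.
\end{align*}
For $k=\lceil\log\log n\rceil$, the first term is of order
$(\log n)^{\log(1-\gamma)}$ and the second is $O(\sqrt{(\log n)/n})$. The claim
follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:uniform}]
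Let $B'$ be an independent copy of $B$. Since
$\vol(B\cap B')\le\sqrt{\vol(B)\vol(B')}$ and $\E[\sqrt{U_t}]=2/3$,
\begin{align*}
\|w(\X)\|_2^2=\E[\vol(B\cap B')]
\le\big(\E\sqrt{\vol(B)}\big)^2
\le2^d\big(\E\sqrt V\big)^2=2^d(2/3)^{2k}.
\end{align*}
Inserting this and $p\ge2^{-k}$ in the first inequality of
Lemma~\ref{lem:ratio} proves the first claim. Consequently
$\mathcal R_n\le C(e^{-2\gamma k}+(4/3)^{2k}/n)$. At the stated level, both
terms are of order $n^{-\gamma/(\gamma+\log(4/3))}$, with $\gamma=1/(3d)$.
\end{proof}

\end{document}
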